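\documentclass[3p]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\begin{frontmatter}
\title{On the Complexity of Two-Stage Flows Beyond Power Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gro\ss, Pfetsch, and Skutella proved that repeating a stationary flow
gives a maximum $2$-stage gas $s$-$t$-flow, and remarked that their
results extend to all strictly concave flow laws. We show that, among
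concave laws, this theorem holds exactly for the power laws. For every
concave law~$f$, instationary operation in two stages gains at most an
explicit factor $\rho(f)\le 4/3$, and this factor is tight if
$f(z)=o(z)$. If $f$ is not a power law and $f(z)=O(z^\gamma)$ for some
$\gamma<1$, then it is NP-hard to approximate the maximum $2$-stage
value within any factor smaller than~$\rho(f)$.
\end{abstract}

\begin{keyword}
Potential-based flow \sep instationary flow \sep Braess's paradox \sep
hardness of approximation
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper determines how far the efficiently solvable case in the
instationary gas flow model of Gro\ss, Pfetsch, and Skutella~\cite{GPS}
extends to other flow laws. In that model, the flow on an arc is
proportional to the square root of the potential difference, and a
maximum $2$-stage $s$-$t$-flow is obtained by using a stationary flow
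twice~\cite[Theorem~3]{GPS}. The closing remark of~\cite{GPS} says that
the observations of that paper carry over when the square root is
replaced by a strictly concave function~$f$. We show that the $2$-stage
theorem fails for \emph{every} concave law other than a power law.
Under a mild growth condition, we find the exact worst-case gap between
stationary and $2$-stage flows, and we prove that any better
approximation guarantee is NP-hard to achieve. For instance, adding an
arbitrarily small linear friction term to Weymouth's equation makes the
problem NP-hard to approximate within any factor below $1024/999$,
which is precisely the guarantee of the stationary flow.

Sect.~\ref{sec:stationary} collects facts on stationary flows. In
Sect.~\ref{sec:model} we show that a second stage can imitate valves.
Sect.~\ref{sec:upper} bounds the resulting gain by a constant
$\rho(f)$, Sect.~\ref{sec:examples} contains the counterexamples and
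the tight examples, and Sect.~\ref{sec:complexity} the hardness result.

\section{Stationary Flows Under a Concave Law}
\label{sec:stationary}

A \emph{flow law} is a continuous, strictly increasing, concave
function $f\colon\R_{\ge0}\to\R_{\ge0}$ with $f(0)=0$. We extend it
to~$\R$ by $f(-z)=-f(z)$. It is a \emph{power law} if
$f(z)=cz^\gamma$ on $\R_{\ge0}$ for some $c>0$ and $0<\gamma\le1$.
Weymouth's equation corresponds to $f(z)=\sqrt z$. By concavity,
$f(z)/z$ is non-increasing on $\R_{>0}$. All growth conditions on~$f$
refer to $z\to\infty$.

A \emph{network} $N$ is a directed graph $(V,A)$, possibly with
parallel arcs, together with a source~$s$, a sink~$t$, and resistances
$\beta_a>0$. Flow values may be negative, so the orientation of the
arcs is only a sign convention. For potentials $\pi\in\R^V$ and
$a=(u,v)$, let $\Delta_a(\pi):=\pi_u-\pi_v$ be the \emph{drop} on~$a$.
By flow conservation, an $s$-$t$-flow~$x$ of value $\val(x)$ satisfies
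\begin{equation}\label{eq:identity}
\sum_{a\in A}x_a\,\Delta_a(\pi)=\val(x)\,(\pi_s-\pi_t)
\qquad\text{for all }\pi\in\R^V.
\end{equation}
The potentials~$\pi$ induce the \emph{stationary flow}
$x_a=f(\Delta_a(\pi)/\beta_a)$. As in~\cite{GPS}, this flow is
\emph{feasible} if all potentials lie in one given interval. After
shifting the interval and scaling the resistances, we may take it to
be~$[0,1]$. Let $S(N)$ be the maximum value of a feasible stationary
$s$-$t$-flow.

We need two facts for networks in which each arc has its own law. The
first is the usual energy minimization argument; see,
e.g.,~\cite{Collins}. The second is a comparison principle with an
error term.

\begin{lemma}\label{lem:compare}
For each $a\in A$, let $g_a\colon\R\to\R$ be continuous, odd, and
strictly increasing. Call $(x^*,\pi^*)$ an \emph{equilibrium} if $x^*$
is an $s$-$t$-flow and $x^*_a=g_a(\Delta_a(\pi^*))$ for all $a\in A$.
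\begin{enumerate}
\item[(i)] For all $p\le p'$ there is an equilibrium with
$\pi^*_s=p'$, $\pi^*_t=p$, and $\pi^*\in[p,p']^V$.
\item[(ii)] If $(x^*,\pi^*)$ is an equilibrium, $x$ is an
$s$-$t$-flow, and $\pi\in\R^V$ satisfies
$\pi_s-\pi_t\le\pi^*_s-\pi^*_t$, then
\[
\val(x^*)\ge\val(x)-\sum_{a\in A}\bigl|x_a-g_a(\Delta_a(\pi))\bigr|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Minimize $\sum_a\int_0^{\Delta_a(\pi)}g_a(z)\,dz$ over all
$\pi\in[p,p']^V$ with $\pi_s=p'$ and $\pi_t=p$. Truncating potentials
to $[p,p']$ increases no $|\Delta_a(\pi)|$, so a minimizer remains
optimal when the bounds are dropped. The partial derivatives at the
nodes other than $s,t$ therefore vanish, which is flow conservation.

(ii) Shift~$\pi$ so that $\pi_s=\pi^*_s$. Then $\pi^*_t\le\pi_t$. The
set $U:=\{v\ne t:\pi^*_v\ge\pi_v\}$ contains~$s$, and $\pi^*_v\le\pi_v$
for all $v\notin U$. Orient the arcs of this cut away from~$U$. Each
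of them has $\Delta_a(\pi^*)\ge\Delta_a(\pi)$ and thus
$x^*_a\ge g_a(\Delta_a(\pi))$. Summing over the cut proves the claim.
\end{proof}

In particular, the value of a stationary $s$-$t$-flow is a
non-decreasing function of $D=\pi_s-\pi_t$, and it equals $S(N)$ for
$D=1$. We say that $N$ \emph{carries $B$ within~$D$} if this value is
at least~$B$.

\begin{observation}\label{obs:sp}
Suppose that $N_j$ carries $B_j$ within $D_j$ for $j=1,2$. Then their
parallel composition carries $B_1+B_2$ within $\max\{D_1,D_2\}$, and
their series composition carries $\min\{B_1,B_2\}$ within $D_1+D_2$.
\end{observation}

\begin{proof}
A stationary $s$-$t$-flow in the composition restricts to one in each
part. The potential difference across $N_j$ is at least~$D_j$ for
both~$j$ in the parallel case, and for at least one~$j$ in the series
case.
\end{proof}

For power laws, Calvert and Keady~\cite{CK} showed that increasing
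resistances never improves a network, and the proof of
\cite[Theorem~3]{GPS} relies on this. They also proved a converse:
roughly, for other laws one can arrange six pipes so that Braess's
paradox occurs. This converse is the starting point of the present
paper. It does not by itself decide the $2$-stage problem, in which the
resistances are fixed and no arc can be closed.

\section{Two-Stage Flows and Valves}
\label{sec:model}

Following~\cite{GPS}, a \emph{feasible $2$-stage $s$-$t$-flow} is a
pair $(x^1,x^2)$ of feasible stationary flows such that $x^1+x^2$ is an
$s$-$t$-flow. The individual stages need not satisfy flow conservation.
Let $T(N)$ be the maximum of $\frac12\val(x^1+x^2)$ over all such
pairs. In this notation, \cite[Theorem~3]{GPS} says that $T(N)=S(N)$
for $f(z)=\sqrt z$.

We compare this model with one in which every arc has a valve. A
\emph{throttled flow} is an $s$-$t$-flow~$x$ with potentials
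$\pi\in[0,1]^V$ such that each $x_a$ lies between $0$ and
$f(\Delta_a(\pi)/\beta_a)$, inclusive. Let $R(N)$ be the maximum value
of a throttled flow. Flow only moves from higher to strictly lower
potential. Hence a throttled flow of positive value decomposes into
positively weighted $s$-$t$-paths along which the potential strictly
decreases. Finally, let $S^-(N)$ be the maximum of $S(N')$ over all
networks~$N'$ obtained from~$N$ by deleting arcs. Clearly
$S^-(N)\le R(N)$.

If the drops on an arc of resistance~$\beta$ in the two stages are
$d+h$ and $d-h$, its average flow is
\[
F_{\beta,h}(d):=\frac12\Bigl(f\Bigl(\frac{d+h}{\beta}\Bigr)
+f\Bigl(\frac{d-h}{\beta}\Bigr)\Bigr).
\]
This expression is continuous in $(d,h)$ and even in~$h$. It is odd and
strictly increasing in~$d$. For $0\le h\le d$, concavity gives
$F_{\beta,h}(d)\le f(d/\beta)$. For $0\le d<h$, we use
$f(z')-f(z)\le(z'-z)f(z)/z$ for $0<z\le z'$, and subadditivity
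of~$f$, to obtain
\begin{equation}\label{eq:F}
F_{\beta,h}(d)\le d\cdot\frac{f((h-d)/\beta)}{h-d}
\qquad\text{and}\qquad
F_{\beta,h}(d)\le\tfrac12f(2d/\beta)\le f(d/\beta).
\end{equation}
Thus, exactly as in \cite[Lemma~4]{GPS}, averaging the flows and the
potentials of the two stages yields a throttled flow, and
\begin{equation}\label{eq:STR}
S(N)\le T(N)\le R(N).
\end{equation}
The first bound in~\eqref{eq:F} also implies
\begin{equation}\label{eq:leak}
|F_{\beta,h}(d)|\le|d|\cdot\frac{f((h-1)/\beta)}{h-1}
\qquad\text{for }|d|\le1<h.
\end{equation}
If $f(z)=o(z)$, a large amplitude~$h$ therefore almost closes the arc.
Such amplitudes do not fit into the interval $[0,1]$, but they can be
imitated on a subdivided arc.

Let $N^K$ arise from~$N$ by replacing each arc~$a$ with a path of $K$
arcs of resistance $\beta_a/K$. Linear interpolation of the potentials
shows $S(N^K)=S(N)$. In a throttled flow in~$N^K$, all pieces of~$a$
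carry the same flow. If this flow is positive, all pieces have positive
drop and one has drop at most $\Delta_a(\pi)/K$, so the flow is at most
$f(\Delta_a(\pi)/\beta_a)$. Hence
\begin{equation}\label{eq:subdivide}
S(N^K)=S(N)\qquad\text{and}\qquad T(N^K)\le R(N^K)\le R(N).
\end{equation}

\begin{observation}\label{obs:oscillate}
Let $K$ be even, $\pi\in[0,1]^V$, and $h_a\ge0$ for $a\in A$. Suppose
that $x_a:=F_{\beta_a,h_a}(\Delta_a(\pi))$ defines an $s$-$t$-flow, and
that both ends of each arc~$a$ have potential in
$[h_a/K,\,1-h_a/K]$. Then $T(N^K)\ge\val(x)$.
\end{observation}

\begin{proof}
Number the nodes of the path replacing~$a$ by $0,\dots,K$ and
interpolate $\pi$ linearly. At the odd nodes, add $h_a/K$ in the first
stage and subtract $h_a/K$ in the second. All potentials remain
in~$[0,1]$. Each piece has drops $(\Delta_a(\pi)\pm h_a)/K$ in the two
stages, so its average flow is~$x_a$.
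\end{proof}

\begin{lemma}\label{lem:valve}
Let $\beta_{\min}$ be the smallest resistance in~$N$, and let $L\ge4$
be even. Then
\[
T(N^{L^2})\ge\Bigl(1-\frac2L\Bigr)R(N)-|A|\,\tau_L,
\qquad\text{where }\tau_L:=\frac{f((L-1)/\beta_{\min})}{L-1}.
\]
\end{lemma}

\begin{proof}
Let $(x,\pi)$ be a throttled flow of value $R(N)$, and put
$\lambda:=1-2/L$. Since $f(\lambda z)\ge\lambda f(z)$ for $z\ge0$, the
flow $x':=\lambda x$ is a throttled flow with potentials
$\pi':=1/L+\lambda\pi$. As $h$ runs from $0$ to~$L$, the number
$F_{\beta_a,h}(\Delta_a(\pi'))$ moves continuously from
$f(\Delta_a(\pi')/\beta_a)$ to a number of absolute value at
most~$\tau_L$, by~\eqref{eq:leak}. For some $h_a\in[0,L]$ it is
therefore within $\tau_L$ of~$x'_a$.

Apply Lemma~\ref{lem:compare} with $g_a:=F_{\beta_a,h_a}$ and
$[p,p']:=[1/L,\,1-1/L]$. This gives an equilibrium of value at least
$\lambda R(N)-|A|\tau_L$ with all potentials in $[p,p']$. As
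$h_a/L^2\le1/L$, Observation~\ref{obs:oscillate} applies to it.
\end{proof}

\section{\boldmath An Upper Bound for Maximum $2$-Stage $s$-$t$-Flows}
\label{sec:upper}

The gain from a second stage depends on how $f$ behaves under
rescaling. For $r>0$, let
\[
\mu(r):=\inf_{z>0}\frac{f(z)}{f(rz)},
\]
and define $\rho(f)$ by
\begin{equation}\label{eq:rho}
\frac1{\rho(f)}:=\inf\Bigl\{\sum_i\lambda_i\,\mu(r_i)\ :\
\lambda_i,r_i>0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ir_i\le1\Bigr\},
\end{equation}
where all sums are finite. Since $\mu$ is non-increasing, $1/\rho(f)$
is the value of the lower convex envelope of~$\mu$ at $r=1$.

\begin{theorem}\label{thm:upper}
For every flow law~$f$ and every network~$N$,
\[
T(N)\le R(N)\le\rho(f)\,S(N).
\]
Moreover, $1\le\rho(f)\le4/3$, and $\rho(f)=1$ if and only if $f$ is a
power law.
\end{theorem}

The proof evaluates one flow against the potentials of another. This
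idea is familiar from bounds on the price of anarchy; see,
e.g.,~\cite{CSS}.

\begin{proof}
Let $(x,\pi)$ be a throttled flow of value $B>0$, and orient the arcs
so that $x\ge0$. Let $x^*$ be a stationary $s$-$t$-flow with potentials
$\pi^*$ such that $\pi^*_s-\pi^*_t=1$. Write $d_a:=\Delta_a(\pi)$ and
$d^*_a:=\Delta_a(\pi^*)$, and let $E$ be the set of arcs with $x_a>0$
and $d^*_a>0$. By~\eqref{eq:identity},
\[
W:=\sum_{a\in E}x_ad^*_a\ge\sum_{a\in A}x_ad^*_a=B.
\]
For $a\in E$, put $\lambda_a:=x_ad^*_a/W$ and $r_a:=d_a/d^*_a>0$. All
products $x_ad_a$ are non-negative, so \eqref{eq:identity} gives
$\sum_{a\in E}\lambda_ar_a\le B/W\le1$. For $a\in E$ we also have
$x^*_a=f(d^*_a/\beta_a)\ge\mu(r_a)f(d_a/\beta_a)\ge\mu(r_a)x_a$. Since
all products $x^*_ad^*_a$ are non-negative,
\[
S(N)=\sum_{a\in A}x^*_ad^*_a\ge W\sum_{a\in E}\lambda_a\mu(r_a)
\ge\frac{B}{\rho(f)}.
\]
Together with~\eqref{eq:STR}, this proves the first statement.

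From $\mu(1)=1$ we get $\rho(f)\ge1$. Monotonicity and concavity of~$f$
give $\mu(r)\ge\min\{1,1/r\}\ge1-r/4$, and hence $\rho(f)\le4/3$.

For a power law, $\mu(r)=r^{-\gamma}$ is convex, so $\rho(f)=1$.
Conversely, let $\rho(f)=1$. The convex envelope of~$\mu$ has a
supporting line $1-\gamma(r-1)$ at $r=1$, for some $\gamma\in\R$. For
every $z>0$, the function $r\mapsto f(z)/f(rz)+\gamma(r-1)$ is then
minimal at $r=1$. Thus $zf'(z)/f(z)=\gamma$ wherever $f$ is
differentiable. As $\log f$ is locally Lipschitz on $\R_{>0}$,
integration gives $f(z)=cz^\gamma$.
\end{proof}

\begin{example}
For $f(z)=z/(1+z)$ and for $f(z)=\log(1+z)$, the quotient $f(z)/f(rz)$
tends to $1/r$ as $z\to0$ and to~$1$ as $z\to\infty$. Hence
$\mu(r)=\min\{1,1/r\}$. Taking equal weights, $r_1\to0$, and
$r_2=2-r_1$ in~\eqref{eq:rho} shows $\rho(f)=4/3$.
\end{example}

\begin{example}\label{ex:friction}
Add a linear term to Weymouth's equation, that is, let
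$\beta_a(\varepsilon x_a+x_a|x_a|)=\Delta_a(\pi)$ for a fixed
$\varepsilon>0$. Then $f$ is the inverse of
$x\mapsto\varepsilon x+x^2$. The function $f(z)/z$ is non-increasing
with limit $1/\varepsilon$ at~$0$, and $f(z)/\sqrt z$ is non-decreasing
with limit~$1$ at~$\infty$. It follows that $\mu(r)=r^{-1/2}$ for
$r\le1$ and $\mu(r)=r^{-1}$ for $r\ge1$. The line
$\frac{27}{16}-\frac{729}{1024}\,r$ is tangent to the convex function
$r^{-1/2}$ at $r=\frac{64}{81}$ and to the convex function $r^{-1}$ at
$r=\frac{32}{27}$. Evaluating it at $r=1$ gives $\rho(f)=1024/999$,
for every $\varepsilon>0$.
\end{example}

\section{Counterexamples and Tight Examples}
\label{sec:examples}

We now show that the gain allowed by Theorem~\ref{thm:upper} does
occur.

\begin{theorem}\label{thm:gap}
Let $f$ be a flow law.
\begin{enumerate}
\item[(i)] $T(N)=S(N)$ holds for all networks~$N$ if and only if $f$
is a power law.
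\item[(ii)] If $f(z)=o(z)$, then the supremum of $T(N)/S(N)$ over all
connected networks equals~$\rho(f)$.
\end{enumerate}
\end{theorem}

\subsection{A counterexample with five nodes}

A small instance shows the mechanism: an oscillating node almost closes
a harmful bridge.

\begin{example}\label{ex:five}
Take the strictly concave law $f(z)=z/(1+z)$ and, for this example
only, the potential interval $[0,40]$. There are two parallel arcs
$(s,u)$ and two parallel arcs $(v,t)$, each of resistance~$51$. The
arcs $(s,v)$, $(u,t)$, $(v,w)$, and $(w,u)$ have resistance~$1$; see
Fig.~\ref{fig:bridges} (left).

Let $\pi_s=40$ and $\pi_t=0$. For $0\le d\le1$, the potentials
$\pi_u=20-d$, $\pi_w=20$, $\pi_v=20+d$ induce an $s$-$t$-flow if
\[
\frac{2(20+d)}{71+d}+\frac d{1+d}=\frac{20-d}{21-d}.
\]
The left side is the smaller one at $d=0$ and the larger one at $d=1$,
so there is a solution $d\in(0,1)$. Adding the flows that leave~$s$
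gives $S(N)<\frac7{12}+\frac{20}{21}=\frac{43}{28}<1.54$.

Now keep $\pi_u=6$ and $\pi_v=34$ in both stages, and let $\pi_w$ be
$40$ in the first stage and $0$ in the second. Each pair of parallel
arcs carries $\frac{28}{35}$, and each of $(s,v)$ and $(u,t)$ carries
$\frac{30}{35}$. The average flow on each of $(v,w)$ and $(w,u)$ is
$\frac12\bigl(\frac{34}{35}-\frac67\bigr)=\frac2{35}$. These averages
satisfy flow conservation, so $T(N)\ge\frac{58}{35}>1.65$.
\end{example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[
 n/.style={circle,draw,inner sep=0pt,minimum size=5.5mm,fill=white,font=\footnotesize},
 b/.style={draw,fill=white,inner sep=2pt,font=\footnotesize},
 l/.style={font=\footnotesize}]
\node[n] (s) at (0,0) {$s$};
\node[n] (u) at (2.2,1.3) {$u$};
\node[n] (w) at (2.2,0) {$w$};
\node[n] (v) at (2.2,-1.3) {$v$};
\node[n] (t) at (4.4,0) {$t$};
\draw[thick,->] (s) to[bend left=12] node[l,above left] {$51$} (u);
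\draw[thick,->] (s) to[bend right=12] node[l,below] {$51$} (u);
\draw[thick,->] (v) to[bend left=12] node[l,above] {$51$} (t);
\draw[thick,->] (v) to[bend right=12] node[l,below right] {$51$} (t);
\draw[thick,->] (s) -- node[l,below left] {$1$} (v);
\draw[thick,->] (u) -- node[l,above right] {$1$} (t);
\draw[thick,->] (v) -- node[l,left] {$1$} (w);
\draw[thick,->] (w) -- node[l,right] {$1$} (u);
\begin{scope}[xshift=6.2cm]
\draw[fill=gray!15] (2.4,-1.1) rectangle (4.8,1.1);
\node[l,align=center] at (3.6,0) {crossing\\gadget};
\node[n] (S) at (0,0) {$s$};
\node[n] (u1) at (2.4,1.1) {$u_1$};
\node[n] (u2) at (2.4,-1.1) {$u_2$};
\node[n] (v2) at (4.8,1.1) {$v_2$};
\node[n] (v1) at (4.8,-1.1) {$v_1$};
\node[n] (T) at (7.2,0) {$t$};
\draw[thick,->] (S) -- node[b] {$N'$} (u1);
\draw[thick,->] (S) -- node[b] {$N''$} (u2);
\draw[thick,->] (v2) -- node[b] {$N'$} (T);
\draw[thick,->] (v1) -- node[b] {$N''$} (T);
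\end{scope}
\end{tikzpicture}
\caption{Left: the network of Example~\ref{ex:five} with its
resistances. Right: the network $N'\otimes N''$ of
Sect.~\ref{subsec:compose}.}
\label{fig:bridges}
\end{figure}

\subsection{Networks for an arbitrary law}

We first translate a nearly optimal solution of~\eqref{eq:rho} into
bundles of parallel arcs.

\begin{lemma}\label{lem:bundles}
Let $0<\rho'<\rho(f)$. There are a power of two $m\ge2$, positive
integers $q,c_1,\dots,c_m$, and positive rationals $\beta_i,d_i$ for
$i=1,\dots,m$, such that the functions
$\varphi_i(d):=c_if(d/\beta_i)$ satisfy
\[
\sum_{i=1}^md_i<1,\qquad
\varphi_i(d_i)\ge q\ \text{ for all }i,\qquad
\Phi:=\sum_{i=1}^m\varphi_i(1/m)<\frac{mq}{\rho'}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:rho} there are finitely many positive triples
$(\lambda_i,r_i,z_i)$ with $\sum_i\lambda_i=1$,
$\sum_i\lambda_ir_i\le1$, and
$\sum_i\lambda_if(z_i)/f(r_iz_i)<1/\rho'$. After decreasing the $r_i$
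slightly, both inequalities are strict. By continuity we may then
assume that all $r_i,z_i$ are rational and that all $\lambda_i$ are
multiples of $1/m$ for a power of two $m\ge2$. By repeating triples,
we obtain $m$ triples of weight $1/m$. Choose fractions
$c_i/q\ge1/f(r_iz_i)$ so close to these bounds that
$\frac1m\sum_i\frac{c_i}qf(z_i)<1/\rho'$. Then $d_i:=r_i/m$ and
$\beta_i:=1/(mz_i)$ have the required properties.
\end{proof}

A \emph{bundle of type~$i$} consists of $c_i$ parallel arcs of
resistance~$\beta_i$. For $j=1,\dots,m$, let \emph{strand~$j$} be the
series composition of $m$ bundles of types $j,j+1,\dots,j+m-1$
modulo~$m$. The strands share their ends $s$ and~$t$ and are otherwise
disjoint. The nodes reached from~$s$ after a given number of bundles
form a \emph{level}. Between two consecutive levels, each type occurs
exactly once.

For rational $Q>0$, the network $N_Q$ is obtained by joining any two
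nodes of the same level by a \emph{link} that carries $Qf(d)$ at
drop~$d$. For integral~$Q$, a link is a set of $Q$ parallel arcs of
resistance~$1$. In general, we multiply all multiplicities by the
denominator of~$Q$. This scales all flow values by a common factor,
which we suppress.

\begin{lemma}\label{lem:latin}
We have $S^-(N_Q)\ge mq$ for all~$Q$, as well as
\[
\liminf_{Q\to0}S(N_Q)\ge mq
\qquad\text{and}\qquad
\limsup_{Q\to\infty}S(N_Q)\le\Phi.
\]
\end{lemma}

\begin{proof}
By Observation~\ref{obs:sp}, the network without links carries $mq$
within $\sum_id_i<1$. This proves the first claim. Extend its maximum
stationary flow by zero on the links, of which there are fewer
than~$m^3$. Lemma~\ref{lem:compare}(ii) then gives
$S(N_Q)\ge mq-m^3Qf(1)$, and the second claim follows.

A maximum feasible stationary $s$-$t$-flow in $N_Q$ has value at most
$B_0:=\sum_i\varphi_i(1)$. It decomposes into $s$-$t$-paths, so no link
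carries more than~$B_0$. For large~$Q$, the potentials within a level
thus differ by at most $\sigma:=f^{-1}(B_0/Q)$. Some bundle of
strand~$1$ has drop at most $1/m$. The $m$ bundles between the same two
levels form an $s$-$t$-cut and have drop at most $1/m+2\sigma$. Hence
$S(N_Q)\le\sum_i\varphi_i(1/m+2\sigma)$, which tends to~$\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We begin with~(ii). The upper bound is Theorem~\ref{thm:upper}. Given
$0<\rho'<\rho(f)$, use Lemmas~\ref{lem:bundles} and~\ref{lem:latin} to
fix an integer~$Q$ with $\rho'S(N_Q)<mq\le R(N_Q)$. Since $f(z)=o(z)$,
the numbers $\tau_L$ in Lemma~\ref{lem:valve} tend to zero. For large
even~$L$, this lemma and~\eqref{eq:subdivide} give
$T(N_Q^{L^2})>\rho'S(N_Q^{L^2})$.

For~(i), Theorem~\ref{thm:upper} settles the case of a power law. Let
$f$ be any other flow law. Then $\rho(f)>1$, so Lemma~\ref{lem:bundles}
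with $\rho'=1$ yields bundles with $\Phi<mq$. Without a growth
condition we may be unable to close the links, so we throttle them by a
fixed factor instead.

Let $\kappa:=\lim_{z\to\infty}f(z)/z$. We have $\kappa<f(1)$. Otherwise
$f(z)=\kappa z$ for all $z\ge1$, and concavity would make $f$ linear.
Choose a rational $\theta\in(0,1)$ with $\kappa<\theta f(1)$. By
Lemma~\ref{lem:latin}, the sequence $S(N_{\theta^j})$,
$j\in\mathbb Z$, cannot be non-increasing. Hence there is a
rational~$Q$ with $S(N_{\theta Q})>S(N_Q)$.

Let $\pi\in[0,1]^V$, with $\pi_s=1$ and $\pi_t=0$, induce a stationary
$s$-$t$-flow in $N_{\theta Q}$. If an inner node had potential~$1$,
flow conservation would force all its neighbors to have potential~$1$,
and following its strand would give $\pi_t=1$. Potential~$0$ is
excluded in the same way. Thus both ends of every link have potential
in $(0,1)$.

Consider a link with drop $d\ne0$. We have $|F_{1,0}(d)|=f(|d|)$,
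whereas \eqref{eq:leak} gives
$|F_{1,h}(d)|<\theta f(1)|d|\le\theta f(|d|)$ for large~$h$. So some
amplitude~$h$ satisfies $F_{1,h}(d)=\theta f(d)$. Assign it to the arcs
of this link in~$N_Q$. Assign amplitude~$0$ to the bundles and to links
with zero drop. The resulting average flows on the bundles and links
of~$N_Q$ equal the stationary flows in~$N_{\theta Q}$. For large
even~$K$, Observation~\ref{obs:oscillate} therefore yields
$T(N_Q^K)\ge S(N_{\theta Q})>S(N_Q)=S(N_Q^K)$.
\end{proof}

\section{Complexity Results}
\label{sec:complexity}

By Theorem~\ref{thm:upper}, using a maximum stationary flow twice
approximates the $2$-stage problem within the factor $\rho(f)$. Our
main result is a matching lower bound.

\begin{theorem}\label{thm:hard}
Let $f$ be a flow law that is not a power law and satisfies
$f(z)=O(z^\gamma)$ for some $\gamma<1$. For every constant $\alpha$
with $1\le\alpha<\rho(f)$, it is strongly NP-hard to approximate $T(N)$
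within the factor~$\alpha$, even for networks without parallel arcs.
\end{theorem}

As in Sect.~\ref{sec:examples}, the gain comes from leading flow
through bundles of different types in series. We build a gadget that
allows two strands to exchange their types only if a given formula is
satisfiable, and we apply it recursively.

Multiplying $f$ by a constant scales all flow values, so we assume
$f(1)=1$. Then $f(z)\ge z$ on $[0,1]$. Fix $\rho'$ with
$\alpha<\rho'<\rho(f)$, together with the data of
Lemma~\ref{lem:bundles}, and put $\delta:=(1-\sum_id_i)/m$. These
constants depend only on $f$ and~$\alpha$.

\subsection{A crossing gadget}

Consider a 3-SAT formula with $n$ variables and $k$ clauses of three
literals each. Let $M$ be a positive integer to be chosen later, and
put
\[
\ell:=3k+2n,\qquad C:=\lceil mq\ell/\delta\rceil,\qquad
C':=\lceil 2kM^2mq/\delta\rceil,\qquad \eta:=\ell C.
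\]
A \emph{thin edge} consists of $C$ parallel arcs of resistance~$1$, and
a \emph{thick edge} of $C'$ such arcs. It is important that $\eta$ does
not depend on~$M$.

A \emph{block} has clause nodes $w_0,\dots,w_k$, variable nodes
$y_0,\dots,y_n$, and one \emph{occurrence node} for each of the $3k$
occurrences of literals. Each occurrence node of clause~$j$ is joined
to $w_{j-1}$ and to $w_j$ by thick edges. For each of the two literals
of variable~$i$, there is a path of thin edges from $y_{i-1}$ to $y_i$
whose inner nodes are exactly the occurrence nodes of that literal.
A block thus has $\ell$ thin edges. Encoding a truth assignment by
such a chain of parallel paths is a standard device in hardness proofs
for disjoint paths~\cite{EIS,ET}.

The \emph{crossing gadget} consists of $M$ blocks. Their clause chains
are put in series: node $w_k$ of each block is identified with node
$w_0$ of the next. We call the first clause node~$u_1$ and the
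last~$v_1$. Their variable chains are put in parallel: all nodes $y_0$
are merged into a node~$u_2$, and all nodes $y_n$ into a node~$v_2$.
Paths in the gadget are simple and may use edges in either direction.

\begin{lemma}\label{lem:gadget}
\leavevmode
\begin{enumerate}
\item[(i)] If the formula is satisfiable, the gadget contains two
node-disjoint subnetworks, one from $u_1$ to $v_1$ and one from $u_2$
to $v_2$, each of which carries $Mmq$ within~$\delta$.
\item[(ii)] Let the formula be unsatisfiable. Let $\mathcal P$ be a
family of positively weighted $u_1$-$v_1$-paths in the gadget, of total
weight greater than~$\eta$, that puts weight at most~$C$ on every thin
edge. Then each $u_2$-$v_2$-path in the gadget shares a node with some
path in~$\mathcal P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix a satisfying assignment. Go from $u_1$ to $v_1$ along $2kM$
thick edges, passing through the occurrence of a true literal in each
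clause of each block. A thick edge carries $Mmq$ within $\delta/(2kM)$.
In each of the $M$ blocks, go from $u_2$ to $v_2$ along the paths of
the false literals. This uses at most $\ell$ thin edges per block, and
a thin edge carries $mq$ within $\delta/\ell$. The two subnetworks are
node-disjoint, and Observation~\ref{obs:sp} gives the claim.

(ii) Suppose that a $u_2$-$v_2$-path~$P$ avoids all paths
in~$\mathcal P$. Then these paths avoid $u_2$ and~$v_2$. Without these
two nodes the blocks lie in series, so each path in $\mathcal P$
traverses each block from $w_0$ to~$w_k$. The paths that use a thin
edge of a given block have total weight at most $\ell C=\eta$. Hence
some path in~$\mathcal P$ traverses this block on thick edges only. It
visits all clause nodes of the block and one occurrence node of each
clause.

Consequently, $P$ contains no clause node of any block, and thus no
thick edge. It therefore stays in one block, where it follows the path
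of one literal of each variable. Make these literals false. In this
block, every clause has an occurrence node outside~$P$, and the
corresponding literal is true. So the formula is satisfiable, a
contradiction.
\end{proof}

\subsection{Crossing two networks}
\label{subsec:compose}

Given networks $N'$ and $N''$, we form $N'\otimes N''$ from a crossing
gadget and new terminals $s,t$; see Fig.~\ref{fig:bridges} (right). We
insert copies of~$N'$ from $s$ to $u_1$ and from $v_2$ to~$t$, and
copies of~$N''$ from $s$ to $u_2$ and from $v_1$ to~$t$.

We say that $\psi\colon[0,1]\to\R_{\ge0}$ \emph{bounds} a network if
$\psi$ is concave and non-decreasing, and every throttled flow
$(x,\pi)$ of positive value satisfies $\val(x)\le\psi(\pi_s-\pi_t)$.
The next lemma says that, for an unsatisfiable formula, the gadget
admits the same bound as a single node, up to the error~$\eta$.

\begin{lemma}\label{lem:compose}
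Let the formula be unsatisfiable. If $\psi'$ bounds $N'$ and $\psi''$
bounds~$N''$, then $D\mapsto\psi'(D/2)+\psi''(D/2)+\eta$ bounds
$N'\otimes N''$.
\end{lemma}

\begin{proof}
Consider a throttled flow of value $B>0$ and decompose it into
$s$-$t$-paths of strictly decreasing potential. Shift the potentials so
that $\pi_t=0$, put $D:=\pi_s$, and truncate all potentials to $[0,D]$.
The truncation affects only nodes without flow. Each path enters the
gadget once, at $u_1$ or $u_2$, and leaves it once, at $v_1$ or~$v_2$.
Let $\inn_j$ be the weight entering at~$u_j$ and $\out_j$ the weight
leaving at~$v_j$. Then $B=\inn_1+\inn_2=\out_1+\out_2$. Restricting the
flow to the four copies gives
\begin{equation}\label{eq:arms}
\begin{aligned}
\inn_1&\le\psi'(D-\pi_{u_1}), &\qquad \out_2&\le\psi'(\pi_{v_2}),\\
\inn_2&\le\psi''(D-\pi_{u_2}), & \out_1&\le\psi''(\pi_{v_1}).
\end{aligned}
\end{equation}
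Put $\Psi:=\psi'(D/2)+\psi''(D/2)$. We have to show $B\le\Psi+\eta$.

The paths through any one node~$w$ of the gadget have total weight at
most~$\Psi$. Indeed, if $\pi_w\ge D/2$, they all enter at nodes $u_j$
with $\pi_{u_j}\ge D/2$, and the left column of~\eqref{eq:arms}
applies. Otherwise they all leave at nodes $v_j$ with $\pi_{v_j}<D/2$,
and the right column applies. In particular, each of
$\inn_1,\inn_2,\out_1,\out_2$ is at most~$\Psi$. If one of them is at
most~$\eta$, we are done. So assume that all four exceed~$\eta$.

A thin edge carries at most $Cf(1)=C$, so Lemma~\ref{lem:gadget}(ii)
can be applied to the parts of our paths inside the gadget. Suppose
that $\pi_{v_1}>\pi_{u_2}$. The parts ending at~$v_1$ have potential at
least $\pi_{v_1}$ throughout, so they start at~$u_1$. Their weight is
$\out_1>\eta$. Since $\inn_2>0$, some part starts at~$u_2$. It has
potential at most $\pi_{u_2}$ throughout, so it ends at~$v_2$ and
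avoids all parts ending at~$v_1$. This contradicts
Lemma~\ref{lem:gadget}(ii).

Next suppose that $\pi_{v_2}>\pi_{u_1}$. The parts starting at~$u_1$
have potential at most $\pi_{u_1}$, so they end at~$v_1$. Their weight
is $\inn_1>\eta$. Some part ends at~$v_2$. It has potential at least
$\pi_{v_2}$, so it starts at~$u_2$ and avoids all parts starting
at~$u_1$. This is again a contradiction.

Hence $\pi_{v_1}\le\pi_{u_2}$ and $\pi_{v_2}\le\pi_{u_1}$. By concavity
and monotonicity, the two rows of~\eqref{eq:arms} now give
$\inn_1+\out_2\le2\psi'(D/2)$ and $\inn_2+\out_1\le2\psi''(D/2)$.
Adding these inequalities yields $B\le\Psi$.
\end{proof}

\subsection{Reduction from 3-SAT}

Halve the index set $\{1,\dots,m\}$ repeatedly until singletons remain.
For a singleton $\{i\}$, let $H_{\{i\}}$ be the parallel composition of
$M$ bundles of type~$i$. For a set~$J$ with halves $J'$ and~$J''$, let
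$H_J:=H_{J'}\otimes H_{J''}$. Finally, put $H:=H_{\{1,\dots,m\}}$. This
network consists of $Mm^2$ bundles and $(m^2-1)/3$ crossing gadgets.

\begin{lemma}\label{lem:reduction}
If the formula is satisfiable, then $S^-(H)\ge Mmq$. Otherwise,
$R(H)\le M\Phi+m\eta$.
\end{lemma}

\begin{proof}
Let the formula be satisfiable. We show by induction that $H_J$ has a
subnetwork that carries $|J|Mq$ within
\[
D_J:=\sum_{i\in J}d_i+(|J|-1)\,\delta.
\]
For singletons this follows from Lemma~\ref{lem:bundles}. In
$H_{J'}\otimes H_{J''}$, keep the subnetworks given by induction and by
Lemma~\ref{lem:gadget}(i). What remains is a parallel composition of
two networks. Each is a series composition, in some order, of a
subnetwork of $H_{J'}$, a subnetwork of the gadget, and a subnetwork
of~$H_{J''}$. By Observation~\ref{obs:sp}, each carries $|J|Mq/2$
within $D_{J'}+\delta+D_{J''}=D_J$. This completes the induction. The
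first claim follows because $D_{\{1,\dots,m\}}<1$.

Let the formula be unsatisfiable. The function $M\varphi_i$ bounds
$H_{\{i\}}$. By Lemma~\ref{lem:compose} and induction, $H_J$ is bounded
by
\[
D\mapsto M\sum_{i\in J}\varphi_i(D/|J|)+(|J|-1)\,\eta.
\]
Taking $J=\{1,\dots,m\}$ and $D=1$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Since $\alpha\Phi<mq$, there is a rational constant $\varepsilon>0$
with
\begin{equation}\label{eq:eps}
(1-2\varepsilon)\,mq>\alpha\,(\Phi+\varepsilon).
\end{equation}
Choose $M:=\lceil m\eta/\varepsilon\rceil$. The number $|A|$ of arcs
of~$H$ is then polynomial in $n$ and~$k$, and all resistances belong to
the fixed set $\{1,\beta_1,\dots,\beta_m\}$. By the growth condition,
the numbers in Lemma~\ref{lem:valve} satisfy $\tau_L=O(L^{\gamma-1})$,
with a constant that depends only on $f$ and~$\alpha$. Thus, for a
sufficiently large integer constant~$e$, the even number
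$L:=(2|A|)^e$ satisfies $2/L\le\varepsilon$ and
$|A|\tau_L\le\varepsilon$.

The reduction outputs $N:=H^{L^2}$. This network has polynomial size
and no parallel arcs, and its resistances are quotients of polynomially
bounded integers. If the formula is satisfiable,
Lemmas~\ref{lem:valve} and~\ref{lem:reduction} give
\[
T(N)\ge(1-\varepsilon)Mmq-\varepsilon\ge(1-2\varepsilon)Mmq.
\]
If it is unsatisfiable, \eqref{eq:subdivide} and
Lemma~\ref{lem:reduction} give $T(N)\le R(H)\le M(\Phi+\varepsilon)$.
By~\eqref{eq:eps}, these two bounds differ by a factor greater
than~$\alpha$.
\end{proof}

The growth conditions were used only to imitate closed valves. If arcs
can actually be deleted, they are not needed, and we obtain a
quantitative form of the converse of Calvert and Keady~\cite{CK} for
concave laws.

\begin{corollary}\label{cor:braess}
For every flow law~$f$, the supremum of $S^-(N)/S(N)$ over all
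connected networks equals~$\rho(f)$. If $f$ is not a power law, then
for every constant $\alpha$ with $1\le\alpha<\rho(f)$ it is NP-hard to
approximate $S^-(N)$ within the factor~$\alpha$.
\end{corollary}

\begin{proof}
Recall that $S^-(N)\le R(N)$. The first claim follows from
Theorem~\ref{thm:upper} and Lemmas~\ref{lem:bundles}
and~\ref{lem:latin}. The second follows from Lemma~\ref{lem:reduction}
and~\eqref{eq:eps}, with $M$ chosen as above.
\end{proof}

The closest earlier result of this kind is due to
Roughgarden~\cite{Roughgarden}. For selfish routing in directed
networks with affine latencies, he showed that deleting arcs reduces
the equilibrium latency by a factor of at most $4/3$, and that any
better approximation is NP-hard. His reduction places an instance of
the directed two disjoint paths problem inside Braess's network, and
the layout of $N'\otimes N''$ follows this idea. In our setting, flow
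can use every arc in both directions, and the undirected two disjoint
paths problem is polynomially solvable~\cite{Shiloach}. The thin and
thick edges replace the missing directions, and the recursion produces
the exact constant for each individual law. Potential-based flow
problems with switches are also known to be NP-hard in a model with
additional bounds~\cite{GPSSS}. The instances in
Theorem~\ref{thm:hard} have no switches, no arc capacities, and a
single potential interval. In contrast to the hardness result for
$b$-flows in \cite[Theorem~10]{GPS}, they have one source and one sink.

\begin{remark}
Two cases remain open. If $f(z)/z$ has a positive limit at infinity and
$f$ is not linear, our results place the worst-case value of
$T(N)/S(N)$ in the interval $(1,\rho(f)]$, but do not determine it.
Moreover, Theorem~\ref{thm:hard} does not cover laws that violate its
growth condition, such as those growing like $z/\log z$, for which
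Lemma~\ref{lem:valve} would require superpolynomially many
subdivisions.
\end{remark}

\end{document}
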